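# The Worst-Case Value of Negative Curvature in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an optimization algorithm can gain from directions of negative curvature. The objective has Lipschitz gradient and Hessian, and the goal is a point with gradient norm at most $\epsilon_g$ and leftmost Hessian eigenvalue at least $-\epsilon_H$. Given oracles for gradients and for exact leftmost eigenvectors, the optimal dimension-free number of calls is
$$\Theta\big(\epsilon_g^{-7/4}+\epsilon_g^{-3/2}\epsilon_H^{-1/2}+\epsilon_H^{-3}\big).$$
The middle term shows that the two conditions can cost more together than separately. If eigenvectors are free, the optimal number of gradients rises from $\epsilon_g^{-7/4}$ to $\epsilon_g^{-2}$ as $\epsilon_H$ falls from $\sqrt{\epsilon_g}$ to $\epsilon_g$, so acceleration is lost entirely. For first-order stationarity, free access to the whole negative part of the Hessian does not improve on $\epsilon_g^{-7/4}$, whereas the positive part alone gives the Newton rate $\epsilon_g^{-3/2}$. The lower bounds hold for all randomized algorithms and are matched, without logarithmic factors, by a deterministic two-step method.

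**Keywords:** nonconvex optimization · negative curvature · second-order stationarity · oracle complexity · lower bounds

## 1 Introduction

Does an algorithm benefit from following directions of negative curvature? Curtis and Robinson [9] studied this question with methods that combine descent steps and steps along approximate leftmost eigenvectors of the Hessian. They proved that $O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ iterations suffice for approximate second-order stationarity. In their experiments, the curvature steps typically reduced the numbers of iterations and function evaluations.

This leaves open what the best possible use of such directions would achieve. To separate the value of the information from the cost of computing it, we supply it through an oracle and place no restriction on how it is used.

Existing lower bounds do not cover this model. They rely on chains of variables that gradients uncover one at a time. A Hessian eigenvector is a global object and is typically supported on an entire chain, so a single eigenvector can act as a free linear solve. Our main task is to build functions on which this never helps.

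### 1.1 Contributions

Let $L$ and $\sigma$ be Lipschitz constants of the gradient and Hessian, and let $\Delta$ bound the initial optimality gap. Define $E:=\Delta\sigma^2\epsilon_H^{-3}$ and

$$
G:=\begin{cases}
\Delta L^{1/2}\sigma^{1/4}\epsilon_g^{-7/4} & \text{if } \epsilon_H\ge\sqrt{\sigma\epsilon_g},\\
\Delta (L\sigma)^{1/2}\epsilon_g^{-3/2}\epsilon_H^{-1/2} & \text{if } \sigma\epsilon_g/L\le\epsilon_H\le\sqrt{\sigma\epsilon_g},\\
\Delta L\epsilon_g^{-2} & \text{if } \epsilon_H\le\sigma\epsilon_g/L.
\end{cases}\tag{1}
$$

- We give a two-step method that uses $O(G)$ gradients and $O(E)$ approximate negative curvature directions; see §2.1 and §2.2.
- Our main result is that every randomized algorithm needs $\Omega(G)$ gradients or Hessian-vector products, even when exact leftmost eigenspaces are free; see Theorem 3 in §3.4. The optimal total number of calls is then $\Theta(G+E)$.
- For first-order stationarity, we show that the $\epsilon_g^{-7/4}$ barrier persists when the whole negative part of the Hessian is free; see §3.4. The positive part alone yields $\epsilon_g^{-3/2}$; see §2.3.

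### 1.2 Prior Related Work

Hessian-free methods attain $\tilde O(\epsilon_g^{-7/4})$ when $\epsilon_H\asymp\sqrt{\epsilon_g}$ [2,5]. For first-order stationarity, restarted momentum methods remove the logarithm [12,13]. The minimum eigenvalue oracle is a standard component of second-order methods [14], and reducing its use is the subject of [16].

For methods that use only gradients, Carmon et al. [7] proved a lower bound of $\Omega(\epsilon_g^{-12/7})$. Zhou [18] raised it to the sharp $\Omega(\epsilon_g^{-7/4})$ for deterministic methods, and randomized methods are treated in [17,19]. These are the closest results to ours. They allow no eigenvector oracle and involve no curvature tolerance. Our construction shares with [18] the idea of separating nonconvex stages by long quadratic chains. It shares with [17] the use of bounded nonnegative forcing and of a fixed schedule for disclosing hidden data.

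With full Hessians, the optimal complexity is $\Theta(\epsilon_g^{-3/2}+\epsilon_H^{-3})$; see [3,6]. The lower bound there is a direct sum of one instance for each tolerance, which cannot produce a term involving both. Trade-offs between gradients and full Hessians are studied in [1,15], and preconditioning by part of the spectrum in [11].

We also use a known feature of squared-variable and low-rank parametrizations: second-order conditions for the new variables encode first-order conditions for the old ones [4,10]. Here this feature serves to make exact eigenvectors uninformative.

## 2 Upper Bounds

Let $\mathcal F$ be the class of twice continuously differentiable $f:\mathbb R^n\to\mathbb R$, in any dimension, for which $g:=\nabla f$ is $L$-Lipschitz, $H:=\nabla^2f$ is $\sigma$-Lipschitz, and $f(0)-\inf f\le\Delta$. Norms are Euclidean or operator norms. Let $\lambda(x)$ be the leftmost eigenvalue of $H(x)$. Write $H=H_++H_-$ for the spectral splitting into positive and negative semidefinite parts. A *solution* is a point with $\|g(x)\|\le\epsilon_g$ and $\lambda(x)\ge-\epsilon_H$.

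We consider four kinds of oracle calls.

- A *gradient call* at $(x,v)$ returns $f(x)$, $g(x)$, and $H(x)v$.
- A *weak curvature call*, with parameter $\gamma\in(0,1]$, either certifies $\lambda(x)\ge-\epsilon_H/2$ or returns a unit vector $d$ with $d^TH(x)d\le-\gamma\epsilon_H/2$ and $g(x)^Td\le0$.
- An *exact curvature call* returns $\min\{\lambda(x),0\}$, $\Pi(x)$, and $\Pi(x)g(x)$. Here $\Pi(x)$ is the orthogonal projector onto the leftmost eigenspace if $\lambda(x)<0$, and is zero otherwise.
- A *spectral call* returns $H_-(x)$ and $H_-(x)g(x)$.

Each of the last two can simulate the one before it. A direction satisfying the conditions of [9], together with its curvature, answers a weak call.

Throughout, $c$ and $C$ denote positive universal constants. We assume that the tolerances are small, in the sense that for a sufficiently small $c$,
$$\sigma\epsilon_g\le cL^2,\qquad \epsilon_g^{3/2}\le c\Delta\sqrt\sigma,\qquad \epsilon_H\le cL,\qquad \epsilon_H^3\le c\Delta\sigma^2.\tag{2}$$
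We can write (1) as
$$G=\Delta L^{1/2}\epsilon_g^{-3/2}r^{-1/2},\qquad r:=\min\Big\{\sqrt{\epsilon_g/\sigma},\ \max\{\epsilon_H/\sigma,\ \epsilon_g/L\}\Big\}.\tag{3}$$

### 2.1 Two-Step Method

The method alternates between curvature steps and short runs of the heavy-ball iteration, which we call sweeps. The alternation follows [5,9], and the analysis of a sweep follows [12,13].

Let $r_0:=\min\{\sqrt{\epsilon_g/\sigma},\epsilon_H/(2\sigma)\}$. Let $K\ge1$ be the largest integer with $K(K-1)\epsilon_g\le2Lr_0$, and let $V:=K\epsilon_g/(2L)$. Note that $(K-1)V\le r_0$.

A *sweep* from $x_0$ sets $v_0=0$ and computes, for $l=0,\dots,K-1$,
$$v_{l+1}=v_l-g(x_l)/L,\qquad x_{l+1}=x_l+v_{l+1}.$$
If some $\|v_{l+1}\|$ exceeds $V$, the sweep stops at once, is called *productive*, and returns whichever of $x_l$ and $x_{l+1}$ has the smaller objective value. Otherwise it is called *quiet* and returns the average $\bar x$ of $x_0,\dots,x_{K-1}$.

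> **Algorithm 1.** Set $x\gets0$ and repeat the following.
> 1. Run a sweep from $x$. If it is productive, replace $x$ by its output and repeat this step.
> 2. If $x$ has already been certified, or a weak curvature call certifies it, **return** $\bar x$.
> 3. Set $x\gets x+(\gamma\epsilon_H/\sigma)d$ and make a weak curvature call at the new point. Repeat this step until $x$ is certified.

### 2.2 Complexity Analysis

**Lemma 1.** *A productive sweep reduces $f$ by at least $K^2\epsilon_g^2/(24L)$. A quiet sweep yields $\|g(\bar x)\|\le\epsilon_g$ and $\lambda(\bar x)\ge\lambda(x_0)-\epsilon_H/2$.*

*Proof.* We have $g(x_i)=L(v_i-v_{i+1})$. Suppose that the sweep stops because $\|v_{l+1}\|>V$. For $1\le i\le l$, the error bound for the trapezoidal rule gives
$$f(x_i)-f(x_{i-1})\le\tfrac12\big(g(x_{i-1})+g(x_i)\big)^Tv_i+\tfrac{\sigma}{12}V^3=\tfrac L2\big(v_{i-1}^Tv_i-v_i^Tv_{i+1}\big)+\tfrac{\sigma}{12}V^3 .$$
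Summing yields $f(x_l)-f(x_0)\le-\frac L2v_l^Tv_{l+1}+\frac\sigma{12}r_0V^2$. Lipschitz continuity of $g$ gives $f(x_{l+1})-f(x_l)\le Lv_l^Tv_{l+1}-\frac L2\|v_{l+1}\|^2$. Since $\sigma r_0\le L$, it follows that
$$f(x_l)+f(x_{l+1})-2f(x_0)\le-\tfrac L2V^2+\tfrac\sigma6r_0V^2\le-\tfrac L3V^2 .$$
This proves the first claim.

In a quiet sweep, $x_0,\dots,x_{K-1}$ and $\bar x$ lie within $r_0$ of $x_0$, which gives the eigenvalue bound. The average of the $K$ gradients is $-Lv_K/K$, whose norm is at most $\epsilon_g/2$. By Taylor expansion about $\bar x$, this average differs from $g(\bar x)$ by at most $\frac\sigma{2K}\sum_i\|x_i-\bar x\|^2\le\frac\sigma2r_0^2\le\epsilon_g/2$. ∎

**Theorem 1.** *For every $f\in\mathcal F$, Algorithm 1 returns a solution after $O(G)$ gradient calls and $O(\gamma^{-3}E)$ weak curvature calls.*

*Proof.* The output is a solution by Lemma 1. The cubic upper bound on $f$ shows that each curvature step reduces $f$ by at least $(\gamma\epsilon_H)^3/(12\sigma^2)$. There are therefore at most $12\gamma^{-3}E$ such steps. Every certificate, except possibly one, directly follows a curvature step. This proves the second bound.

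The number of productive sweeps is $n_p\le24\Delta L/(K\epsilon_g)^2$. A quiet sweep that is not the last is followed by a sweep from a certified point, which is either productive or the last. Hence there are at most $2n_p+2$ sweeps, each making at most $K+1$ gradient calls.

The definition of $K$ gives $K^2\epsilon_g/L\ge\max\{\epsilon_g/L,r_0\}\ge r/2$, so $Kn_p=O(G)$. Finally, $r\ge\max\{r_0,\epsilon_g/L\}$ and $\Delta\ge\epsilon_gr$ give $K\le3\sqrt{Lr/\epsilon_g}\le3G$. ∎

### 2.3 Positive Curvature

For later comparison, we record what the other half of the spectrum provides. The result is in the spirit of [11, §5].

**Theorem 2.** *A point with $\|g\|\le\epsilon_g$ can be found with $O(\Delta\sqrt\sigma\,\epsilon_g^{-3/2})$ evaluations of $g$ and $H_+$.*

*Proof.* Let $\ell:=\sqrt{\epsilon_g/(4\sigma)}$. At the current point $x$, put $\hat H:=H_+(x)+2\sigma\ell I$, so that $H\preceq\hat H$ within distance $2\ell$ of $x$. For $\|y-x\|\le\ell$, let $d(y):=-\hat H^{-1}g(y)$. If $\|d(y)\|\le\ell$, this step from $y$ does not increase $f$. Otherwise, the step shortened to length $\ell$ reduces $f$ by at least $\sigma\ell^3$.

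Thus we either gain $\sigma\ell^3$, or both $d:=d(x)$ and $d(x+d)$ have norm at most $\ell$. In the latter case, the component of $g(x+d)$ in $\ker H_+(x)$ has norm at most $2\sigma\ell^2$. Also, $g(x+d)$ is within $\sigma\ell^2/2$ of $(H_-(x)-2\sigma\ell I)d$, so its component in the range of $H_+(x)$ has norm at most $\frac52\sigma\ell^2$. Hence $\|g(x+d)\|\le4\sigma\ell^2=\epsilon_g$. This happens within $1+\Delta/(\sigma\ell^3)$ iterations. ∎

## 3 Lower Bounds

An algorithm may now be any measurable randomized strategy. Its queries are unrestricted, and its output need not have been queried.

The hard functions consist of $T$ stages, each containing a quadratic chain that takes $k$ gradient calls to cross. Two devices keep eigenvectors from crossing it. First, a stage is coupled to its chain only where the stage is convex. Second, the variables at the entrance of the chain are replaced by radial functions of planar vectors. This creates negative curvature, but the most negative directions are tangent to circles and have no component in the chain.

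### 3.1 The Hard Functions

Fix nonnegative smooth functions on $\mathbb R$, each constant near $+\infty$ and near $-\infty$, with the following properties.

- $a$ is nondecreasing, with $a=0$ on $(-\infty,\frac1{20}]$ and $a=1$ on $[\frac1{10},\infty)$.
- $\varphi$ is nondecreasing, with $\varphi=0$ on $(-\infty,2]$ and $\varphi=1$ on $[3,\infty)$.
- $\theta$ is nondecreasing, with $\theta'=2$ on $[-1,1]$ and $\theta'=0$ outside $[-2,2]$.
- $\chi$ is nondecreasing, with $\chi'=1$ on $[-1,1]$ and $\chi''\le\frac14$ everywhere.
- $\psi$ is nonincreasing, with $\psi\ge4$ on $(-\infty,3]$, $\psi=0$ on $[4,\infty)$, and
$$-\psi'\ge\|\varphi''\|_\infty\|\chi\|_\infty+4\|\varphi'\|_\infty^2\|\chi'\|_\infty^2\quad\text{on }[2,3].$$

The parameters are positive integers $k,T,m$ and a scalar $\delta\in(0,1]$. Define
$$h(t):=-\int_0^ta(u/\delta)\psi(u)\,du,\qquad S(u):=\delta^{-2}\big(\sqrt{1+\delta^2u^2}-1\big).$$
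Let $R:=C_0/\delta$, where $C_0\ge1$ is a universal constant chosen in Lemmas 3 and 4. No constant $C$ in §§3.1–3.2 depends on $C_0$. Let $\kappa:\mathbb R^m\to[0,1]$ be a fixed smooth radial profile, rescaled so that $\kappa(v)=1$ for $\|v\|\le R$ and $\kappa(v)=0$ for $\|v\|\ge2R$. Its derivatives of order $l\le3$ have norm $O(R^{-l})$.

Stage $j\in\{1,\dots,T\}$ has variables $t^j,s^j\in\mathbb R^m$ and $W^j=(W^j_0,\dots,W^j_k)\in(\mathbb R^m)^{k+1}$. Its *hidden data* are an index $i_j\in\{1,\dots,m\}$ and orthogonal matrices $U^j=(U^j_1,\dots,U^j_k)$. Put $u^j_0:=e_{i_j}$ and $u^j_l:=U^j_lu^j_{l-1}$, and abbreviate
$$\bar t_j:=t^j_{i_j},\qquad \bar s_j:=s^j_{i_j},\qquad p_j:=(u^j_0)^TW^j_0,\qquad y_j:=(u_k^j)^TW^j_k .$$
With weights $b_0=b_k=1$ and $b_l=\sqrt k$ for $0<l<k$, the chain is
$$Q_j(W):=\tfrac12\|W_0\|^2+\tfrac k2\sum_{l=1}^k\|b_lW_l-b_{l-1}U^j_lW_{l-1}\|^2 .$$
Set $a_0:=1$ and $a_j:=\kappa(W^j_k)a(y_j)$, and define $\Phi:=\sum_{j=1}^T(P_j+A_j+B_j)$, where
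$$
\begin{aligned}
P_j&:=\tfrac12\|t^j\|^2+\tfrac12\|s^j\|^2+\sum_{i=1}^mS(s^j_i-W^j_{0,i})+Q_j(W^j),\\
A_j&:=-\delta\,a_{j-1}\,\theta(\bar t_j/\delta),\\
B_j&:=\kappa(t^j)\big[h(\bar t_j)-\varphi(\bar t_j)\chi(\bar s_j)\big].
\end{aligned}
$$
The terms $A_j$ and $B_j$ and their gradients are bounded by $C$. A signal travels in the order $y_{j-1}\to\bar t_j\to\bar s_j\to p_j\to y_j$.

We use two instances. The **plain instance** is $F:=\Phi$ with $\delta=1$. For the **lifted instance**, define
$$q(z):=\delta^{-1}\big(\sqrt{1+\delta^2\|z\|^2}-1\big),\qquad z\in\mathbb R^2 .$$
Replace every coordinate $w$ of every $t^j$ and $s^j$ by $q(z_w)$, where $z_w\in\mathbb R^2$ is a new variable, and set
$$F:=\Phi+\tfrac{\delta}{32}\sum_w\|z_w\|^2 .$$
We keep the notation $t^j,s^j$ for the substituted values.

We have $0\le q(z)\le\|z\|$ and $\nabla q(z)=\delta z/(1+\delta q)$, so $\|\nabla q\|\le1$. The matrix $\nabla^2q(z)$ has eigenvalue $\delta/(1+\delta q)$ on $z^\perp$ and eigenvalue $\delta/(1+\delta q)^3$ along $z$. Consequently, for every unit vector $d\perp z_w$ in the plane of $z_w$,
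$$\nabla_{z_w}F=\tau_wz_w,\qquad d^T\nabla^2F\,d=\tau_w,\qquad\text{where }\ \tau_w:=\frac{\delta\,\partial_w\Phi}{1+\delta w}+\frac\delta{16}.\tag{4}$$

We also need three facts about the chain. Omit $j$ and put $Y_l:=b_l(U_l\cdots U_1)^TW_l$. Then $Q=\frac12\|Y_0\|^2+\frac k2\sum_l\|Y_l-Y_{l-1}\|^2$. The Cauchy–Schwarz inequality gives $\|Y_l\|^2\le4Q$. Since $\sum_lb_l^{-2}\le3$, we obtain the lower bound in
$$\tfrac16I\preceq\nabla^2Q\preceq5k^2I,\tag{5}$$
and the upper bound follows from $b_l^2\le k$. For a unit vector $u$, the directions $(b_l^{-1}U_l\cdots U_1u)_l$ and $(\frac lk b_l^{-1}U_l\cdots U_1u)_l$ have norm less than $2$. The derivatives of $Q$ along them are, respectively,
$$u^TY_0\qquad\text{and}\qquad u^T(Y_k-Y_0).\tag{6}$$
In particular, (5) shows that $P_j$ is $\frac16$-strongly convex. Its minimum value is $0$, attained at the origin.

### 3.2 Smoothness and Stationarity

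**Lemma 2.** *Both instances satisfy $F(0)-\inf F\le CT$, $\|\nabla^2F\|\le Ck^2$, and $\|\nabla^3F\|\le C\delta$.*

*Proof.* The first bound holds because $P_j\ge P_j(0)=0$ and the terms $A_j,B_j$ are bounded. Each term involves at most two consecutive stages, so it suffices to bound the derivatives term by term. This is immediate for the plain instance.

Consider the lifted instance, and let $q_1,S_1$ denote $q,S$ for $\delta=1$. Their derivatives of orders one to three are bounded. We have
$$S(q(z)-u)=\delta^{-2}S_1\big(q_1(\delta z)-\delta u\big),\qquad \tfrac12q(z)^2=\tfrac12\|z\|^2-\delta^{-2}q_1(\delta z).$$
Both expressions have second derivatives $O(1)$ and third derivatives $O(\delta)$. Summing over disjoint groups of coordinates preserves these bounds. With (5), this handles $P_j$.

The factor $\kappa(t^j)$ is a function of the scaled variables $\delta z_w$ with bounded derivatives, so its $l$th derivative is $O(\delta^l)$. Next, $\nabla^2q=O(\delta)$ and $\nabla^3q=O(\delta^2)$ everywhere, while
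$$\|\nabla q\|^2\le\delta^2\|z\|^2=2\delta q+\delta^2q^2 .$$
Thus $\nabla q=O(\sqrt\delta)$ where $q$ is bounded, and $\nabla q=O(\delta)$ where $q\le2\delta$.

The second estimate shows that $\theta(q/\delta)$ has bounded derivatives up to order three. Hence those of $A_j$ are $O(\delta)$.

For $1\le l\le3$, the derivative $h^{(l)}$ is $O(\delta^{1-l})$ on $[0,\delta]$, is $O(1)$ on $[\delta,4]$, and vanishes beyond $4$. By the chain rule, each of $h\circ q$, $\varphi\circ q$, and $\chi\circ q$ has derivatives of orders $0,1,2,3$ bounded by $C$, $C\sqrt\delta$, $C\delta$, $C\delta$, respectively. Products preserve this pattern, which handles $B_j$. ∎

**Lemma 3.** *If $C_0$ is large enough, then the Hessian of $P_j+B_j$ with respect to $(t^j,s^j,W^j)$ is positive definite wherever $\bar t_j>2$.*

*Proof.* The second derivative of the bracket in $B_j$, along a direction $(\alpha,\beta)$ in $(\bar t_j,\bar s_j)$, is
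$$(-\psi'-\varphi''\chi)\alpha^2-2\varphi'\chi'\alpha\beta-\varphi\chi''\beta^2\ \ge\ 4(\varphi'\chi'\alpha)^2-2\varphi'\chi'\alpha\beta-\tfrac14\beta^2\ \ge\ -\tfrac12\beta^2 .$$
For $\bar t_j\le3$, the first inequality is the choice of $\psi$. For $\bar t_j>3$, it holds because $\varphi'=\varphi''=0$ and $\psi'\le0$. Terms containing derivatives of $\kappa$ are $O(1/R)$ and involve only $(t^j,s^j)$. The Hessian of $P_j$ dominates $I$ on $(t^j,s^j)$ plus $I/6$ on $W^j$. The claim follows. ∎

**Lemma 4.** *Let $C_0$ be large enough. Suppose that $\|\nabla F\|\le\frac1{100}$ at some point and, in the lifted case, that also $\nabla^2F\succeq-\frac\delta{16}I$ there. Then $\|W^T_k\|<R$ and $y_T\ge\frac1{10}$.*

*Proof.* We first show that $\|t^j\|$ and $\|W^j\|$ are at most $C/\delta$ for all $j$. In the plain case, $\|\nabla P_j\|\le C$, and strong convexity gives the claim.

In the lifted case, fix $j$ and omit it. The first direction in (6), with $u$ arbitrary, shows that $e:=W_0-S'(s-W_0)$ has norm at most $C$, where $S'$ acts coordinatewise. If $S'(s_i-W_{0,i})<0$, then $W_{0,i}>s_i\ge0$. Hence $S'(s_i-W_{0,i})\ge-|e_i|$ for every $i$. Since $s,t\ge0$, the negative parts of the vectors $\nabla_s\Phi$ and $\nabla_t\Phi$ have norm at most $C$. By (4),
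$$\tfrac\delta{16}\|z_w\|\le\|\nabla_{z_w}F\|+\max\{0,-\partial_w\Phi\}.$$
Taking Euclidean norms over the coordinates $w$ of the stage gives $\|t\|,\|s\|\le C/\delta$. The gradient of $P_j$ with respect to $W$ has norm at most $C$ at the given point, and at most $\|s\|$ at $W=0$. Strong convexity gives $\|W\|\le C/\delta$.

Choose $C_0$ larger than these constants. Then every cutoff equals one near the point. Next, we claim that
$$\partial_w\Phi\ge-\tfrac12\quad\text{for every coordinate $w$ of $t^j$ or $s^j$ with } w\le3.\tag{7}$$
In the plain case, this follows from the gradient bound. In the lifted case, (4) gives $\tau_w\ge-\delta/16$, that is, $\partial_w\Phi\ge-(1+\delta w)/8$.

We now prove by induction that $a_j=1$ for all $j$. Suppose that $a_{j-1}=1$, and again omit $j$. Then
$$\partial_{\bar t}\Phi\le\bar t-\theta'(\bar t/\delta)-a(\bar t/\delta)\psi(\bar t).$$
The right side is at most $-1$ on $[-\delta,\delta]$ and on $[\delta,3]$. It is also at most $-1$ when $\bar t<-\delta$, which can occur only in the plain case, where $\delta=1$. By (7), $\bar t>3$, so $\varphi(\bar t)=1$.

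The term $A_{j+1}$, if present, is nonincreasing in $y$. The two directions in (6), with $u=e_{i_j}$, therefore give
$$p\ge S'(\bar s-p)-0.02,\qquad y\ge p-0.02 .$$
Suppose that $p\le\frac18$. Then $S'(\bar s-p)\le0.145<S'(\frac16)$, so $\bar s<0.3$. It follows that
$$\partial_{\bar s}\Phi=\bar s+S'(\bar s-p)-\chi'(\bar s)<-\tfrac12,$$
both for $\bar s\ge-1$, where $\chi'=1$, and for $\bar s<-1$, where $\chi'\ge0$. This contradicts (7). Hence $p>\frac18$, $y>\frac1{10}$, and $a_j=1$. ∎

### 3.3 Information Revealed by the Oracles

Let $\Phi_J$ and $F_J$ be obtained by deleting $A_j$ and $B_j$ for all $j>J$. Call a point *$J$-safe* if both of the following hold:

- for every $j\ge J$, either $\|W^j_k\|>2R$ or $y_j<\frac1{20}$;
- for every $j>J$, either $\|t^j\|>2R$ or $\bar t_j<\frac\delta{20}$.

Near a $J$-safe point, $F=F_J$. If $J\le T$, a $J$-safe point does not satisfy the conclusion of Lemma 4.

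The next lemma is the key step. It shows that curvature information is independent of the chain currently being crossed.

**Lemma 5.** *At any point, the following are determined by the point, the indices $i_1,\dots,i_J$, and the matrices $U^1,\dots,U^{J-1}$:*

*(a) the answer to a spectral call for $F_J$, in the plain case;*

*(b) the answer to an exact curvature call for $F_J$, in the lifted case.*

*Proof.* Call the listed data *known*. Divide the variables of $\Phi_J$ into two groups. The *rear* consists of all stages $j<J$, together with $t^J$ if $\bar t_J\le2$. The *front* consists of the remaining variables.

The mixed second derivatives between the groups vanish. If $\bar t_J>2$, only $A_J$ could couple them, and it is locally independent of $t^J$. If $\bar t_J\le2$, only the term $\kappa(t^J)\varphi(\bar t_J)\chi(\bar s_J)$ could couple them, and $\varphi$ vanishes there with all its derivatives.

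The front block $M$ of $\nabla^2\Phi_J$ is positive definite, by Lemma 3 and the strong convexity of the $P_j$. The rear blocks of the gradient and Hessian are known. So is $\partial_w\Phi_J$ for every coordinate $w$ of any $t^j$ or $s^j$, because $Q_j$ involves only $W^j$. This proves (a).

The lift respects the division into groups. The front block of $\nabla^2F_J$ is
$$\Lambda^TM\Lambda+D,$$
where $\Lambda$ is the Jacobian of the substitution. The matrix $D$ is zero on the $W$ variables and has the diagonal blocks $\partial_w\Phi_J\nabla^2q(z_w)+\frac\delta{16}I$ on the planar variables. Both $\Lambda$ and $D$ are known.

If $D\succeq0$, the front contributes no negative eigenvalue. Otherwise, let $\mu<0$ be the leftmost eigenvalue of $D$. It is attained in a block with $\partial_w\Phi_J<0$. Since the largest eigenvalue of $\nabla^2q(z_w)$ is attained on $z_w^\perp$, the value $\mu$ is attained at a vector in $z_w^\perp$. Such a vector lies in $\ker\Lambda$.

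Now $\Lambda^TM\Lambda$ and $D-\mu I$ are positive semidefinite, and they have a common null vector. Hence $\mu$ is the leftmost eigenvalue of the front block. Because $M\succ0$, its eigenspace is exactly
$$\ker\Lambda\cap\ker(D-\mu I).$$
This subspace is known. It involves only planar variables, in which the gradient of $F_J$ is also known. Comparing with the known rear block proves (b). ∎

A gradient call for $F_J$ needs little more than the known data. For each $j\ge J$ and each $l$, it needs two products with $U^j_l$ and two with $(U_l^j)^T$, on vectors determined by the query. The next lemma shows that such products advance only one link at a time.

**Lemma 6.** *Let $U_1,\dots,U_k$ be Haar distributed orthogonal $m\times m$ matrices and let $i$ be uniform on $\{1,\dots,m\}$, all independent. Put $u_k:=U_k\cdots U_1e_i$. In one round, an observer chooses at most four vectors for each $l$ and then receives their products with $U_l$ or $U_l^T$. Suppose that the observer plays at most $N$ rounds, is told $i$, plays at most $k-1$ further rounds, and outputs $v$ with $\|v\|\le1$. If $m>d_0:=4(N+k)$, then*
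$$\mathbb E|v^Tu_k|\le(k+1)\sqrt{d_0/(m-d_0)} .$$

*Proof.* At any time, the answers determine each $U_l$ on a subspace, its *known domain*. By invariance of Haar measure, the matrices remain conditionally independent. Each is a uniformly random isometry from the orthogonal complement of its known domain to that of the image.

Assume that there are exactly $k-1$ further rounds, and put $u_0:=e_i$. Process further round $l$ in the following order. First answer the requests to matrices other than $U_l$. Then expose $u_l:=U_lu_{l-1}$, for the analysis only. Then answer the requests to $U_l$. Expose $u_k$ after $v$ has been chosen.

Let $X_l$ be the known domain of $U_l$ just before $u_l$ is exposed, and let $X_{k+1}:=\operatorname{span}\{v\}$. All these spaces have dimension at most $d_0$. By the chosen order, $X_1$ is independent of $i$, and $X_{l+1}$ is determined before $u_l$ is exposed.

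Let $\pi_l$ be the projector onto $X_l$. Then $\mathbb E\|\pi_1u_0\|^2\le d_0/m$. Moreover, $u_l=U_l\pi_lu_{l-1}+\xi_l$, where $\xi_l$ is conditionally uniform on a sphere of radius at most one in a subspace of dimension at least $m-d_0$. Therefore
$$\mathbb E\|\pi_{l+1}u_l\|\le\mathbb E\|\pi_lu_{l-1}\|+\sqrt{d_0/(m-d_0)} .$$
Summing over $l$ proves the claim. ∎

### 3.4 Complexity Analysis

**Theorem 3.** *Assume (2), and let $N'$ be any positive integer. There is a dimension $n$ in which the following hold for every randomized algorithm.*

*(a) Suppose that the algorithm makes at most $cG$ gradient calls and at most $N'$ exact curvature calls. Then, for some $f\in\mathcal F$, its output is a solution with probability at most $\frac1{10}$.*

*(b) Suppose that it makes at most $c\Delta L^{1/2}\sigma^{1/4}\epsilon_g^{-7/4}$ gradient calls and at most $N'$ spectral calls. Then, for some $f\in\mathcal F$, its output satisfies $\|g\|\le\epsilon_g$ with probability at most $\frac1{10}$.*

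*The constant $c$ does not depend on $N'$.*

*Proof.* We first consider the unscaled instances, with spectral calls allowed in the plain case and exact curvature calls in the lifted case. Draw all hidden data independently and uniformly. Fix the random seed of an algorithm that makes at most $N:=kT-1$ gradient calls.

Assign a query point, or the output, to *epoch* $J:=1+\lfloor\nu/k\rfloor$, where $\nu$ is the number of gradient calls completed before the point is chosen. Then $J\le T$. Consider the modified run in which every query in epoch $J$ is answered using $F_J$. Fix $J$ and a position within that epoch. We bound the probability that the point in this position exists and is not $J$-safe.

Let $j>J$. The modified run has not used $i_j$, so $i_j$ is independent of the point and of $U^j$. If $\|t^j\|\le2R$, then at most $(40R/\delta)^2$ coordinates of $t^j$ reach $\delta/20$. If $\|W^j_k\|\le2R$, then the conditional expectation of $y_j^2$ is at most $4R^2/m$. Hence the conditions for stage $j$ fail with probability $O(R^2/(\delta^2m))$.

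For $j=J$, condition on the hidden data of all other stages. An observer as in Lemma 6 can reproduce the modified run up to the chosen point. Each gradient call takes one round, and the other calls take none, by Lemma 5. The index $i_J$ is not needed before epoch $J$, and at most $k-1$ gradient calls have been answered within that epoch. Apply Lemma 6 with $v:=W^J_k/(2R)$ if the point exists and $\|W_k^J\|\le2R$, and with $v:=0$ otherwise. By Markov's inequality, the condition for stage $J$ fails with probability at most $40R(k+1)\sqrt{d_0/(m-d_0)}$.

Take a union bound over the at most $T^2(N+N'+1)$ choices of epoch, position, and stage. If $m$ is large enough, then with probability at least $\frac9{10}$ every point is safe for its epoch. On this event, induction shows that the true and modified runs coincide, and the output violates the hypotheses of Lemma 4. Averaging over the seed gives one choice of hidden data for which this violation has probability at least $\frac9{10}$.

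It remains to scale. Let $C_1\ge1$ be at least $100$ times the constant in Lemma 2. For a length $\rho>0$, put
$$f(x):=100\epsilon_g\rho\,F(x/\rho),\qquad \delta:=\frac{\sigma\rho^2}{C_1\epsilon_g},\qquad k:=\Big\lfloor\sqrt{\tfrac{L\rho}{C_1\epsilon_g}}\Big\rfloor,\qquad T:=\Big\lfloor\frac\Delta{C_1\epsilon_g\rho}\Big\rfloor .$$
Let $\rho_1:=\sqrt{C_1\epsilon_g/\sigma}$. Whenever $C_1\epsilon_g/L\le\rho\le\rho_1$, condition (2) ensures that $\delta\le1$ and $k,T\ge1$. Lemma 2 then gives $f\in\mathcal F$. Also, $\|g(x)\|\le\epsilon_g$ is equivalent to $\|\nabla F(x/\rho)\|\le\frac1{100}$, and
$$kT\ge\tfrac14C_1^{-3/2}\Delta L^{1/2}\epsilon_g^{-3/2}\rho^{-1/2}.\tag{8}$$

For (b), take $\rho=\rho_1$, so that $\delta=1$, and use the plain instance.

For (a), let $\rho_2:=C_1\max\{\epsilon_H/\sigma,\epsilon_g/L\}$ and take $\rho:=\min\{\rho_1,\rho_2\}$. If $\rho=\rho_1$, use the plain instance. Otherwise, use the lifted instance. In that case $\epsilon_H\le\sigma\rho/C_1$, so $\lambda(x)\ge-\epsilon_H$ implies
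$$\nabla^2F(x/\rho)\succeq-\frac{\epsilon_H\rho}{100\epsilon_g}I\succeq-\frac\delta{100}I .$$
In either case, a solution satisfies the hypotheses of Lemma 4. Since $\rho\le C_1r$, relations (3) and (8) give $kT\ge G/(4C_1^2)$. Adding unused variables makes the dimensions in (a) and (b) equal. ∎

To determine the total number of calls, we also need the bound $\Omega(E)$. It is due to Arjevani et al. [3] for zero-respecting methods. We include a short adaptation that covers randomized methods.

**Theorem 4.** *Assume (2). In sufficiently high dimension, every randomized algorithm that evaluates $(f,g,H)$ at most $cE$ times finds a solution with probability at most $\frac1{10}$ for some $f\in\mathcal F$.*

*Proof.* Choose nonnegative smooth functions $\varphi_0,\theta_0$, constant near $\pm\infty$, as follows. The function $\varphi_0$ vanishes on $[-\frac12,\frac12]$, is convex on $[-1,1]$, and is at least one outside $(-1,1)$. The function $\theta_0$ equals $u^2$ on $[-1,1]$.

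For $x^1,\dots,x^T\in\mathbb R^m$ and independent uniform indices $i_j$, put $\bar x_j:=x^j_{i_j}$ and
$$F:=\sum_{j=1}^T\Big(\tfrac12\|x^j\|^2-\kappa(x^{j-1})\varphi_0(\bar x_{j-1})\,\theta_0(\bar x_j)\Big).$$
The factor $\kappa\varphi_0$ is read as one for $j=1$, and the cutoff radius $R\ge1$ is now a free parameter. For a constant $C$ independent of $R$, the second and third derivatives of $F$ are bounded by $C$ and its gap by $CT$.

Let $\rho:=2C\epsilon_H/\sigma$, $T:=\lfloor E/(8C^3)\rfloor$, and $f(x):=2\epsilon_H\rho^2F(x/\rho)$. Then $f\in\mathcal F$. A solution corresponds to a point with $\|\nabla F\|\le\epsilon_g/(2\epsilon_H\rho)$ and $\nabla^2F\succeq-\frac12I$. If $R$ is large enough, the gradient bound forces $\|x^j\|<R$ for all $j$. If $j$ were the first index with $|\bar x_j|<1$, then $\partial^2F/\partial\bar x_j^2\le1-2=-1$. Hence a solution has $\|x^T\|<R$ and $|\bar x_T|\ge1$.

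Consider the modified run in which call $\nu$ is answered with the product terms for $j>\nu$ deleted. Its $\nu$th point is independent of $i_j$ for $j\ge\nu$. For each such $j$, the probability that $\|x^j\|\le2R$ and $|\bar x_j|\ge\frac12$ is at most $16R^2/m$. For large $m$, with probability at least $\frac9{10}$, none of these events occurs for $\nu\le T$. Then the modified and true runs coincide, and an output chosen after fewer than $T$ calls is not a solution. ∎

**Corollary 1.** *Under (2), the optimal total number of gradient and curvature calls needed to find a solution is*
$$\Theta\Big(\Delta L^{1/2}\sigma^{1/4}\epsilon_g^{-7/4}+\Delta(L\sigma)^{1/2}\epsilon_g^{-3/2}\epsilon_H^{-1/2}+\Delta\sigma^2\epsilon_H^{-3}\Big).$$
*This holds for deterministic and randomized algorithms, and for exact curvature calls as well as worst-case weak calls with fixed $\gamma$.*

*Proof.* Theorems 1, 3, and 4 give $\Theta(G+E)$. By (1), this equals the displayed order when $\epsilon_H\ge\sigma\epsilon_g/L$. Otherwise, $E$ exceeds the middle term by a factor of at least $L/\epsilon_H\ge1$, and the middle term exceeds both $G$ and the first term. Both expressions are then of order $E$. ∎

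We close with some consequences, treating $\Delta$, $L$, and $\sigma$ as constants.

- The gradient condition alone costs $\epsilon_g^{-7/4}$ gradient calls. The curvature condition alone costs $O(\epsilon_H^{-3})$ curvature calls and no gradient calls. For $\epsilon_g^{3/5}\ll\epsilon_H\ll\epsilon_g^{1/2}$, meeting both costs asymptotically more than the sum.
- For the common choice $\epsilon_H=\epsilon_g$, no method needs fewer than order $\epsilon_g^{-2}$ gradients, even with free eigenvectors. The total bound in [9] is optimal exactly when $\epsilon_H=O(\epsilon_g^{2/3})$. Algorithm 1 improves on it otherwise.
- Curvature calls do save gradients when $\epsilon_H\ll\epsilon_g^{3/5}$. Without them, Theorem 4 forces $\Omega(E)$ gradient calls, whereas $O(G)=o(E)$ suffice with them.
- For first-order stationarity, Theorems 2 and 3(b) show that the whole worst-case advantage of second-order methods, $\epsilon_g^{-3/2}$ against $\epsilon_g^{-7/4}$, is available from $H_+$. None of it is available from $H_-$.

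## 4 Conclusion

We have determined the dimension-free complexity of optimization with gradients and negative curvature directions, with sharp dependence on both tolerances and all problem constants. Negative curvature does not speed up the worst-case search for a small gradient. It can reduce the number of gradients needed for second-order stationarity, down to the limit (1), and exact eigenvectors are worth no more than crude ones.

Our hard instances have dimension polynomial in the number of calls allowed, so they do not address fixed dimension. We also do not know whether the second and third cases of (1) remain lower bounds under spectral calls. In the lifted instance, negative eigenvalues other than the leftmost one can carry information about the chain.
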